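\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\title{A short construction of insensitizing controls for fourth order semi-linear parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of You and Li on insensitizing controls for a fourth order parabolic equation with boundary conditions $y=\Delta y=0$ and a globally Lipschitz nonlinearity $F(y,\nabla y,\nabla^2y)$. The control and observation regions intersect, the nominal initial state is zero, and the force $f$ is such that $f+F(0)$ decays exponentially as $t\to0$. For $F$ of class $C^1$ we obtain an insensitizing control. For every Lipschitz $F$ we obtain a null control of the associated cascade system, with $\nabla F$ understood in Clarke's sense. The proof adds a localized correction to the uncontrolled state. It needs only an observability inequality for one equation, which we derive from a second order elliptic estimate. An example shows that the decay cannot be required of $f$ alone when $F(0)\neq0$.
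\end{abstract}

\section{Introduction}

Let $D\subset\mathbb R^n$ be a bounded connected open set with smooth boundary, and let $T>0$. Fix two open subsets of $D$, the control region $\omega$ and the observation region $\cO$. Put $Q=D\times(0,T)$, $\Sigma=\partial D\times(0,T)$ and $Q_\omega=\omega\times(0,T)$. We write $Jy=(y,\nabla y,\nabla^2y)\in\mathbb R^N$, where $N=1+n+n^2$, and study
\begin{equation}\label{state}
\begin{cases}
y_t+\Delta^2y+a\cdot Jy=F(Jy)+v\chi_\omega+f&\text{in }Q,\\
y=\Delta y=0&\text{on }\Sigma,\\
y(0)=y_0+\tau\hat y_0&\text{in }D.
\end{cases}
\end{equation}
The data are $a\in L^\infty(Q;\mathbb R^N)$, $f\in L^2(Q)$, $y_0\in L^2(D)$ and a globally Lipschitz function $F:\mathbb R^N\to\mathbb R$. The choice $a=(a_0,B_0,B+a_1I)$ gives the lower order terms $a_0y+B_0\cdot\nabla y+B:\nabla^2y+a_1\Delta y$ of \cite{YL}. The small number $\tau$ and the unit vector $\hat y_0\in L^2(D)$ are unknown. A control $v\in L^2(Q_\omega)$ \emph{insensitizes} the sentinel
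\[
\Phi(y)=\frac12\int_0^T\!\!\int_\cO|y|^2\,dxdt
\]
if the solution $y_\tau$ of \eqref{state} satisfies
\begin{equation}\label{ins}
\frac{d}{d\tau}\Phi(y_\tau)\Big|_{\tau=0}=0\qquad\text{for every }\hat y_0.
\end{equation}

The question goes back to J.-L. Lions \cite{Li}. For semilinear heat equations, Bodart and Fabre \cite{BF} solved its approximate version. De Teresa \cite{dT} solved the exact version when $\omega\cap\cO\ne\emptyset$, $y_0=0$ and the force decays exponentially at $t=0$. Superlinear terms were treated in \cite{BGP}.

These works pass through a forward--backward system. If $F\in C^1$, condition \eqref{ins} is equivalent to $q(0)=0$, where
\begin{equation}\label{cascade}
\begin{cases}
y_t+\Delta^2y+a\cdot Jy=F(Jy)+v\chi_\omega+f&\text{in }Q,\\
-q_t+\Delta^2q+J^*\big((a-m)q\big)=\chi_\cO y&\text{in }Q,\\
y=\Delta y=0,\quad q=\Delta q=0&\text{on }\Sigma,\\
y(0)=y_0,\quad q(T)=0&\text{in }D.
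\end{cases}
\end{equation}
Here $m=\nabla F(Jy)$, and $J^*$ is the formal adjoint of $J$.

For fourth order equations, Gao \cite{Gao} constructed insensitizing controls in dimension one. In higher dimensions, Guerrero and Kassab \cite{GK} proved a global Carleman estimate for $\partial_t+\Delta^2$, and Kassab \cite{Ka} studied semilinear null controllability. You and Li \cite[Theorem 4.1 and Corollary 4.2]{YL} then treated \eqref{state}. Their proof, the only one we know, uses the estimate of \cite{GK} and a second Carleman estimate for right-hand sides in divergence form \cite{YL2}. A local energy computation joins the two into an observability inequality for the adjoint of the cascade. Penalization and a fixed point argument conclude.

Our purpose is to give a simpler proof. We show that there is $M>0$ such that, if
\begin{equation}\label{hyp}
\omega\cap\cO\neq\emptyset,\qquad y_0=0,\qquad \int_Qe^{M/\sqrt t}\,|f+F(0)|^2\,dxdt<\infty,
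\end{equation}
then some control gives $q(0)=0$ in \eqref{cascade}. The statement in \cite{YL} assumes $F\in W^{1,\infty}(\mathbb R^N)$ and puts the decay condition on $f$. Two points in it need care.
\begin{itemize}
\item If $F(0)=0$, then \eqref{hyp} is the hypothesis of \cite{YL}. If $F(0)\ne0$, the statement with the decay condition on $f$ alone is false (Remark \ref{counter}).
\item For a Lipschitz function, $\nabla F(Jy)$ need not be defined. The limit passage in \cite{YL} tacitly uses the continuity of $\nabla F$. We cover every Lipschitz $F$ by reading $m=\nabla F(Jy)$ as $m\in\partial F(Jy)$, where $\partial F$ is Clarke's generalized gradient. This changes nothing when $F\in C^1$. We deduce \eqref{ins} for $F\in C^1$ only.
\end{itemize}

The proof has two ideas. The first is to choose the state and read off the control. Let $\bar y$ be the uncontrolled solution. If $h$ is regular, vanishes at $t=0$ and is supported in $\omega\cap\cO$, then $\bar y+h$ is a controlled solution. We choose $h$ to make $\chi_\cO(\bar y+h)$ orthogonal to all solutions of the linearized equation. This takes one observability inequality for that equation. No estimate for the cascade is needed, and no Carleman estimate in divergence form.

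The second idea gives this inequality without any fourth order Carleman computation. After a Fourier transform in time, $\partial_t+\Delta^2$ becomes $(\Delta-\mu)(\Delta+\mu)$ with $|\re\mu|=|\im\mu|$. The classical computation for the Laplacian is uniform in such $\mu$. Averaging over the large parameter then produces a time-dependent weight.

Both ideas have precedents. The first is a form of the fictitious control method of Gonz\'alez-Burgos and P\'erez-Garc\'ia \cite{GP}, and we construct $h$ by duality as in Fursikov and Imanuvilov \cite{FI}. Factorization into second order operators is used for $\Delta^2$ and $D_s^4+\Delta^2$ in \cite{LR,ZR}. Lemma \ref{ell} is a stationary counterpart of the Ginzburg--Landau estimates of \cite{Fu,RZ}. Patching Carleman estimates over short time intervals is also a known device; see \cite{KT}. Lemma \ref{par} is a variant of the estimate of \cite{GK}, and our contribution there is the short derivation.

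Section 2 proves the Carleman estimate. Section 3 derives the observability inequality and constructs the correction for a linear equation. Section 4 treats the semi-linear equation.

\section{Preliminaries}

We denote the norm and scalar product of $L^2(D)$ by $\|\cdot\|$ and $(\cdot,\cdot)$, and the norm of $L^2(Q)$ by $\|\cdot\|_Q$. Set
\begin{gather*}
V=H^2(D)\cap H^1_0(D),\qquad W=\{u\in H^4(D):u=\Delta u=0\text{ on }\partial D\},\\
X=L^2(0,T;V)\cap H^1(0,T;V'),\qquad Y=L^2(0,T;W)\cap H^1(0,T;L^2(D)).
\end{gather*}
The embedding $Y\subset L^2(0,T;V)$ is compact by the Aubin--Lions lemma. Let $\ell$ be the Lipschitz constant of $F$, let $R=\|a\|_{L^\infty}+\ell$, and put
\[
\cB=\{b\in L^\infty(Q;\mathbb R^N):|b|\le R\},\qquad P_bz=z_t+\Delta^2z+b\cdot Jz.
\]
We assume throughout that $\omega\cap\cO\neq\emptyset$. Constants depend only on $D$, $\omega\cap\cO$, $T$ and $R$.

We use the standard existence theory \cite{LM}. For $b\in\cB$, $g\in L^2(Q)$ and $z_0\in L^2(D)$, the problem $P_bz=g$, $z(0)=z_0$, with the boundary conditions of \eqref{state}, has a unique solution $z\in X$. It satisfies
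\begin{align}
\|z(t)\|+\|z\|_{L^2(0,t;V)}&\le C\big(\|z_0\|+\|g\|_{L^2(D\times(0,t))}\big),\label{energy}\\
\|z\|_Y&\le C\big(\|z_0\|_V+\|g\|_Q\big)\qquad\text{if }z_0\in V.\label{maxreg}
\end{align}
The first bound is the energy estimate. The second follows from it and from maximal regularity for the self-adjoint operator $\Delta^2$ with domain $W$. Since $F$ is Lipschitz, \eqref{state} is also uniquely solvable in $X$, and in $Y$ if the initial state is in $V$. We write $S_bz_0$ for the solution with $g=0$.

The equation for $q$ in \eqref{cascade}, with its boundary conditions, is understood variationally. With $b=a-m$, the function $q$ is the unique element of $X$ such that $q(T)=0$ and
\[
-\langle q_t,w\rangle+(\Delta q,\Delta w)+(q,b\cdot Jw)=(\chi_\cO y,w)\qquad(w\in V).
\]
Integrating the derivative of $(q,S_b\varphi_0)$ in time gives
\begin{equation}\label{dual}
(q(0),\varphi_0)=\int_0^T\!\!\int_\cO y\,S_b\varphi_0\,dxdt\qquad(\varphi_0\in L^2(D)).
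\end{equation}

\begin{lemma}\label{stab}
If $b_k\to b$ weakly-$*$ in $\cB$, then $S_{b_k}\varphi_0\to S_b\varphi_0$ in $L^2(Q)$ for every $\varphi_0\in L^2(D)$.
\end{lemma}

\begin{proof}
By \eqref{energy} and density we may take $\varphi_0\in V$. Then $S_{b_k}\varphi_0$ is bounded in $Y$. Every subsequence has a further subsequence converging weakly in $Y$ and strongly in $L^2(0,T;V)$. This allows us to pass to the limit in the equation, so the limit is $S_b\varphi_0$.
\end{proof}

Fix an open ball $\omega_0$ with $\overline{\omega_0}\subset\omega\cap\cO$. There is $\eta\in C^\infty(\overline D)$ such that
\[
\eta>0\ \text{in }D,\qquad\eta=0\ \text{on }\partial D,\qquad\nabla\eta\ne0\ \text{on }\overline D\setminus\omega_0.
\]
This classical function is obtained by moving the critical points of a Morse function into $\omega_0$; see \cite[Lemma 1.1]{FI} or \cite[Lemma 2.68]{Co}. Let $c_0=\min_{\overline D\setminus\omega_0}|\nabla\eta|^2$ and $c_1=\max_{\overline D}|\nabla^2\eta|$, and define
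\[
\lambda=\frac{25c_1+1}{c_0},\qquad L=9\max_{\overline D}e^{\lambda\eta},\qquad\alpha=e^{\lambda\eta}-L,\qquad\xi=\lambda e^{\lambda\eta}.
\]
Then $\partial_\nu\alpha\le0$ on $\partial D$, where $\nu$ is the outer normal, and
\begin{equation}\label{weight}
-L\le\alpha\le-\tfrac89L,\qquad\nabla\alpha=\xi\nabla\eta,\qquad\nabla^2\alpha=\xi(\nabla^2\eta+\lambda\nabla\eta\otimes\nabla\eta).
\end{equation}

\begin{lemma}\label{ell}
There are $\sigma_0\ge1$ and $C$ with the following property. If $\sigma\geq\sigma_0$, if $\mu\in\mathbb C$ satisfies $|\re\mu|\le|\im\mu|$, and if $u\in V$ is complex valued and vanishes on $\omega_0$, then
\begin{align}
\sigma^{3/2}\|e^{\sigma\alpha}u\|&\le C\|e^{\sigma\alpha}(\Delta+\mu)u\|,\label{ell1}\\
\|e^{\sigma\alpha}Ju\|&\le C\sigma^{1/2}\|e^{\sigma\alpha}\Delta u\|.\label{ell2}
\end{align}
\end{lemma}

\begin{proof}
Put $w=e^{\sigma\alpha}u$ and $g=e^{\sigma\alpha}(\Delta+\mu)u$. Then $g=I_1+I_2$, where
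\[
I_1=\Delta w+\sigma^2|\nabla\alpha|^2w+(\re\mu)w,\qquad
I_2=-2\sigma\nabla\alpha\cdot\nabla w-\sigma(\Delta\alpha)w+i(\im\mu)w.
\]
Set $E^2=\int_D\xi|\nabla w|^2$ and $Z^2=\sigma^2\int_D\xi|\nabla\alpha|^2|w|^2$. Since $w=0$ on $\omega_0$, we have $\sigma\|w\|\le CZ$.

We first bound $E$ by $Z$. An integration by parts gives
\[
(g,\xi w)=-E^2+Z^2+\int_D(\mu-\sigma\Delta\alpha)\xi|w|^2-\int_D(\nabla\xi+2\sigma\xi\nabla\alpha)\cdot\nabla w\,\bar w.
\]
For large $\sigma$ we have $|\Delta\alpha|\le\sigma|\nabla\alpha|^2$ and $|\nabla\xi|\le\sigma\xi|\nabla\alpha|$ outside $\omega_0$. Choose $\gamma\in[-1,1]$ with $\re((1+i\gamma)\mu)=0$. Multiplying by $1+i\gamma$ and taking real parts removes $\mu$ and leaves
\[
E^2\le2Z^2+3\sqrt2\,EZ+C\sigma^{-1}Z\|g\|.
\]
By Young's inequality,
\begin{equation}\label{cacc}
E^2\le24Z^2+C\sigma^{-2}\|g\|^2.
\end{equation}

Next we compute $\re(I_1,I_2)$. It does not depend on $\mu$, because $(I_1,w)$ is real and $(I_2,w)$ is purely imaginary. Integrating by parts, with $\nabla w=(\partial_\nu w)\nu$ on $\partial D$, we find
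\begin{align*}
\re(I_1,I_2)={}&2\sigma\int_D\nabla^2\alpha(\nabla w,\nabla\bar w)-\frac\sigma2\int_D(\Delta^2\alpha)|w|^2-\sigma\int_{\partial D}\partial_\nu\alpha\,|\partial_\nu w|^2\\
&+2\sigma^3\int_D\nabla^2\alpha(\nabla\alpha,\nabla\alpha)|w|^2.
\end{align*}
The first line comes from $\Delta w$ and the second from $\sigma^2|\nabla\alpha|^2w$. The boundary term is nonnegative. By \eqref{weight}, \eqref{cacc} and the choice of $\lambda$,
\begin{align*}
\tfrac12\|g\|^2\ge\re(I_1,I_2)&\ge2\sigma(\lambda c_0-c_1)Z^2-2\sigma c_1E^2-C\sigma^{-1}Z^2\\
&\ge2\sigma Z^2-C\sigma^{-1}(Z^2+\|g\|^2).
\end{align*}
For large $\sigma$, this and \eqref{cacc} give $\sigma^3\|w\|^2+\sigma\|\nabla w\|^2\le C\|g\|^2$, which contains \eqref{ell1}. Finally, take $\mu=0$. Since $\|w\|_{H^2}\le C\|\Delta w\|$, we get
\[
\|e^{\sigma\alpha}Ju\|\le C\big(\|g\|+\sigma\|\nabla w\|+\sigma^2\|w\|\big)\le C\sigma^{1/2}\|g\|.\qedhere
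\]
\end{proof}

\begin{lemma}\label{par}
There is $K>0$ such that $s(t)=K/\sqrt{t(T-t)}$ satisfies $s\geq1$ and
\begin{equation}\label{carl}
\|s^3e^{s\alpha}z\|_Q\le C\|e^{s\alpha}P_bz\|_Q
\end{equation}
for all $b\in\cB$ and all $z\in Y$ vanishing on $\omega_0\times(0,T)$.
\end{lemma}

\begin{proof}
Suppose first that $z$ vanishes for $t$ near $0$ and $T$, and extend it by zero. Let $g=z_t+\Delta^2z$. The Fourier transforms in time satisfy $(\Delta^2+ir)\hat z=\hat g$, and $\hat z(r)\in W$ for almost every frequency $r\in\mathbb R$. Choose $\mu$ with $\mu^2=-ir$, so that $|\re\mu|=|\im\mu|$. The functions $u_\pm=(\Delta\pm\mu)\hat z$ belong to $V$, vanish on $\omega_0$, and satisfy
\[
(\Delta\mp\mu)u_\pm=\hat g,\qquad u_++u_-=2\Delta\hat z.
\]
Apply Lemma \ref{ell} to $\hat z$ with parameter $0$, and then to $u_\pm$ with parameter $\mp\mu$. For $\sigma\ge\sigma_0$ this gives
\[
\sigma^3\|e^{\sigma\alpha}\hat z\|+\sigma\|e^{\sigma\alpha}J\hat z\|\le C\sigma^{3/2}\|e^{\sigma\alpha}\Delta\hat z\|\le C\|e^{\sigma\alpha}\hat g\|.
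\]
By Plancherel's theorem,
\begin{equation}\label{frozen}
\sigma^6\|e^{\sigma\alpha}z\|_Q^2+\sigma^2\|e^{\sigma\alpha}Jz\|_Q^2\le C\|e^{\sigma\alpha}(z_t+\Delta^2z)\|_Q^2.
\end{equation}

Now let $z$ be as in the statement. Take $K$ so large that $\min s=2K/T\ge\sigma_0+1$, and fix $\kappa\in C_c^\infty(-1,1)$ with $\int\kappa^2=1$. Since $s\to\infty$ at both ends of $(0,T)$, we may apply \eqref{frozen} to $\kappa(s(t)-\sigma)z$. Where $|s-\sigma|\le1$, we have $\frac12\le\sigma/s\le2$ and $e^{-L}\le e^{(\sigma-s)\alpha}\le e^L$. Integration over $\sigma\in(\sigma_0,\infty)$ therefore yields
\[
\|s^3e^{s\alpha}z\|_Q^2+\|se^{s\alpha}Jz\|_Q^2\le C\Big(\|e^{s\alpha}P_bz\|_Q^2+R^2\|e^{s\alpha}Jz\|_Q^2+\|s'e^{s\alpha}z\|_Q^2\Big),
\]
with $C$ independent of $K$. All terms are finite, since $\alpha\le-\frac89L$. As $s\ge2K/T$ and $|s'|\le TK^{-2}s^3$, the last two terms are absorbed when $K$ is large.
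\end{proof}

\section{The linear case}

Fix $K$ as in Lemma \ref{par}, and set
\[
\rho(t)=e^{-Ls(\min\{t,T/2\})},\qquad M=4LK/\sqrt T.
\]
The function $\rho$ is Lipschitz and nondecreasing, with $\rho(0)=0$. It is constant on $[T/2,T]$, and $\rho\geq e^{-Ls}$ on $(0,T)$. From this and \eqref{weight},
\begin{equation}\label{rho}
|\rho'|\le Cs^3e^{s\alpha},\qquad s^3e^{s\alpha}\le C\rho^{7/8},\qquad\rho^{-2}\le e^{M/\sqrt t}.
\end{equation}
Choose $\theta_0,\theta\in C_c^\infty(\omega\cap\cO)$ with $\theta_0=1$ on $\omega_0$ and $\theta=1$ near $\supp\theta_0$. The following observability inequality has the full norm of $Y$ on its left side. This is what will make the correction regular.

\begin{theorem}\label{obs}
If $b\in\cB$ and $\varphi\in Y$ solves $P_b\varphi=0$, then
\begin{equation}\label{obsineq}
\|\rho\varphi\|_Y\le C\|\rho^{1/2}\theta\varphi\|_Q.
\end{equation}
\end{theorem}

\begin{proof}
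The function $\rho\varphi$ vanishes at $t=0$ and solves $P_b(\rho\varphi)=\rho'\varphi$. By \eqref{maxreg} and \eqref{rho},
\[
\|\rho\varphi\|_Y\le C\|s^3e^{s\alpha}\varphi\|_Q.
\]
Write $\varphi=z+\theta_0\varphi$. Then $z$ vanishes on $\omega_0\times(0,T)$, and $P_bz=-[P_b,\theta_0]\varphi$. The commutator has order three in $x$, and its coefficients are bounded and supported in $\supp\theta_0$. Hence
\[
\|P_bz(t)\|+\|\theta_0\varphi(t)\|\le C\|\theta\varphi(t)\|_{H^3}.
\]
We apply \eqref{carl} to $z$ and use \eqref{rho}. The interpolation inequality $\|u\|_{H^3}\le C\|u\|^{1/4}\|u\|_{H^4}^{3/4}$ and H\"older's inequality in time then give
\[
\|\rho\varphi\|_Y\le C\|\rho^{7/8}\theta\varphi\|_{L^2(0,T;H^3)}\le C\|\rho^{1/2}\theta\varphi\|_Q^{1/4}\,\|\rho\varphi\|_Y^{3/4}.
\]
Since $\|\rho\varphi\|_Y$ is finite, \eqref{obsineq} follows.
\end{proof}

The corrections will lie in the following closed subspace of $Y$:
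\[
Y_0=\{h\in Y:\ h(0)=0,\ \ h=0\text{ outside }\supp\theta\times(0,T)\}.
\]

\begin{theorem}\label{lin}
There is a constant $H$ such that, for every $b\in\cB$ and every $u$ with $u/\rho\in L^2(Q)$, some $h\in Y_0$ satisfies $\|h\|_Y\le H\|u/\rho\|_Q$ and
\begin{equation}\label{orth}
\int_0^T\!\!\int_\cO(u+h)\,S_b\varphi_0\,dxdt=0\qquad\text{for all }\varphi_0\in L^2(D).
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{obs}, $\int_Q\rho\theta^2\psi\varphi$ is a scalar product on $S_b(V)\subset Y$. For this scalar product, the linear form $\varphi\mapsto\int_Q\chi_\cO u\varphi$ has norm at most $C\|u/\rho\|_Q$. Riesz's theorem in the completion gives a Cauchy sequence $\psi_j\in S_b(V)$ with
\[
\lim_j\int_Q\rho\theta^2\psi_j\varphi=\int_Q\chi_\cO u\varphi\quad(\varphi\in S_b(V)),\qquad
\lim_j\|\rho^{1/2}\theta\psi_j\|_Q\le C\|u/\rho\|_Q.
\]
By Theorem \ref{obs} again, $\rho\psi_j$ converges in $Y$. Then $h=-\lim_j\theta^2\rho\psi_j$ belongs to $Y_0$ and has the stated bound. Since $\supp\theta\subset\cO$, it satisfies \eqref{orth} for $\varphi_0\in V$. The general case follows from \eqref{energy} by density.
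\end{proof}

\section{The semi-linear case}

Recall from \cite{Cl} the definition of Clarke's generalized gradient:
\begin{gather*}
\partial F(p)=\{m\in\mathbb R^N:\ m\cdot e\le F^\circ(p;e)\text{ for all }e\in\mathbb R^N\},\\
F^\circ(p;e)=\limsup_{p'\to p,\ r\downarrow0}\frac{F(p'+re)-F(p')}{r}.
\end{gather*}
It equals $\{\nabla F(p)\}$ if $F\in C^1$. We also use Kakutani's theorem in the following form \cite{Fan}. Let $\cK$ be a nonempty compact convex subset of a Banach space. If a map $\Gamma$ from $\cK$ to its nonempty convex subsets has closed graph, then $h\in\Gamma(h)$ for some $h\in\cK$.

\begin{theorem}\label{main}
Let $F$ be globally Lipschitz, and assume \eqref{hyp} with the constant $M$ of Section 3. Then there are $v\in L^2(Q_\omega)$ and $m\in L^\infty(Q;\mathbb R^N)$ such that the solution $(y,q)\in Y\times X$ of \eqref{cascade} satisfies
\[
m\in\partial F(Jy)\ \text{ a.e. in }Q,\qquad q(0)=0.
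\]
In particular, $m=\nabla F(Jy)$ if $F\in C^1$. Moreover,
\[
\|v\|_{L^2(Q_\omega)}^2\le C\int_Qe^{M/\sqrt t}\,|f+F(0)|^2\,dxdt.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the uncontrolled state.} Let $\bar y\in Y$ solve \eqref{state} with $v=0$ and zero initial state, and put $f_0=f+F(0)$. We can write $F(J\bar y)-F(0)=\bar m\cdot J\bar y$ with $\bar m$ measurable and $|\bar m|\le\ell$. Thus $P_{a-\bar m}\bar y=f_0$. Since $\rho$ is nondecreasing, \eqref{energy} gives
\[
\|\bar y(t)\|\le C\|f_0\|_{L^2(D\times(0,t))}\le C\rho(t)\|f_0/\rho\|_Q.
\]
By \eqref{rho}, we obtain $\|\bar y/\rho\|_Q\le C\|e^{M/(2\sqrt t)}f_0\|_Q<\infty$.

\emph{Step 2: the correction, for $F\in C^1$.} The set
\[
\cK=\{h\in Y_0:\|h\|_Y\le H\|\bar y/\rho\|_Q\}
\]
is convex and compact in $L^2(0,T;V)$, and we give it this topology. For $b\in\cB$, let $U(b)$ be the set of $h\in\cK$ that satisfy \eqref{orth} with $u=\bar y$. It is convex, and it is nonempty by Theorem \ref{lin}. Lemma \ref{stab} shows that
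\begin{equation}\label{closed}
b_k\to b\text{ weakly-}*,\quad h_k\to h,\quad h_k\in U(b_k)\quad\Longrightarrow\quad h\in U(b).
\end{equation}
Define
\[
\Gamma(h)=U\big(a-\nabla F(J\bar y+Jh)\big).
\]
If $h_k\to h$ in $\cK$, the bounded functions $\nabla F(J\bar y+Jh_k)$ converge to $\nabla F(J\bar y+Jh)$ in measure, hence weakly-$*$. By \eqref{closed}, $\Gamma$ has closed graph, so it has a fixed point $h$. With $m=\nabla F(J\bar y+Jh)$, we have
\begin{equation}\label{pair}
h\in U(a-m),\qquad m\in\partial F(J\bar y+Jh)\ \text{ a.e.}
\end{equation}

\emph{Step 3: the correction, for Lipschitz $F$.} Let $F_k$ be standard mollifications of $F$, so that $|\nabla F_k|\le\ell$. Keep $\bar y$, $\cK$ and $U$, and use $\nabla F_k$ in the definition of $\Gamma$. This gives $h_k\in U(a-m_k)$ with $m_k=\nabla F_k(J\bar y+Jh_k)$. Along a subsequence, $h_k\to h$ in $\cK$, $Jh_k\to Jh$ almost everywhere, and $m_k\to m$ weakly-$*$. Then $h\in U(a-m)$ by \eqref{closed}.

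Difference quotients of $F_k$ are averages of difference quotients of $F$ at nearby points. Hence, for each $e\in\mathbb R^N$,
\[
\limsup_k\,m_k\cdot e\le F^\circ(J\bar y+Jh;e)\quad\text{a.e.}
\]
Fatou's lemma on arbitrary measurable subsets of $Q$ gives the same bound for $m\cdot e$. Both sides are continuous in $e$, so a countable dense set of vectors $e$ suffices to obtain \eqref{pair}.

\emph{Step 4: the control.} Set
\[
y=\bar y+h,\qquad v=h_t+\Delta^2h+a\cdot Jh-F(J\bar y+Jh)+F(J\bar y).
\]
The function $v$ vanishes outside $\supp\theta\times(0,T)\subset Q_\omega$, because $h$ does. It satisfies $\|v\|_Q\le C\|h\|_Y$, which with Step 1 is the stated bound. By construction, $y$ solves the first equation of \eqref{cascade} and $y(0)=0$. Finally, $h\in U(a-m)$ and \eqref{dual} give $q(0)=0$.
\end{proof}

\begin{corollary}\label{cor}
Let $F\in C^1(\mathbb R^N)$ have bounded gradient, and assume \eqref{hyp}. Then the control of Theorem \ref{main} insensitizes $\Phi$.
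\end{corollary}

\begin{proof}
For any control, let $(y,q)$ solve \eqref{cascade} with $m=\nabla F(Jy)$. We have
\[
\frac{y_\tau-y}{\tau}=S_{a-m_\tau}\hat y_0,\qquad m_\tau=\int_0^1\nabla F\big(Jy+rJ(y_\tau-y)\big)\,dr.
\]
By \eqref{energy}, $y_\tau\to y$ in $L^2(0,T;V)$ as $\tau\to0$. So $m_\tau\to m$ in measure and weakly-$*$. Lemma \ref{stab} and \eqref{dual} give
\[
\frac{\Phi(y_\tau)-\Phi(y)}{\tau}=\int_0^T\!\!\int_\cO\frac{y_\tau+y}{2}\,S_{a-m_\tau}\hat y_0\,dxdt\longrightarrow(q(0),\hat y_0).
\]
Thus \eqref{ins} is equivalent to $q(0)=0$.
\end{proof}

\begin{remark}\label{counter}
One cannot replace $f+F(0)$ by $f$ in \eqref{hyp}. Take $F\equiv1$, $f=0$, $a=0$, $y_0=0$, $\cO=D$ and $\overline\omega\subset D$. We show that no control gives $q(0)=0$.

Let $A=\Delta^2$ with domain $W$, and let $g=1+v\chi_\omega$. Duhamel's formula gives
\[
q(0)=\int_0^Te^{-tA}y(t)\,dt=\frac12A^{-1}\int_0^T\big(e^{-rA}-e^{-(2T-r)A}\big)g(r)\,dr.
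\]
Let $z$ vanish for $t\le0$ and solve $z_t+Az=\chi_\omega v(T-t)$, with $v$ extended by zero. If $q(0)=0$, then
\[
u:=A^{-1}1+z(T)=A^{-1}e^{-TA}1+\int_0^Te^{-(2T-r)A}g(r)\,dr\in\operatorname{Dom}(A^2).
\]
By interior parabolic regularity, $z$ is smooth in $(D\setminus\overline\omega)\times\mathbb R$. Choose a smooth function $\zeta(x)$ equal to $1$ near $\partial D$ and to $0$ near $\overline\omega$. Then $(\partial_t+A)(\zeta z)=[\Delta^2,\zeta]z$ is smooth and supported, in $x$, in a fixed compact subset of $D$. Duhamel's formula gives $\zeta z(T)\in\operatorname{Dom}(A^2)$. Hence $\Delta^2(u-\zeta z(T))$ has zero trace on $\partial D$. But near $\partial D$ this function equals $\Delta^2A^{-1}1=1$, a contradiction.
\end{remark}

\end{document}
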